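# Triangular Flows of Finite Depth: Smoothness Gains, Lie Brackets, and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Knöthe-Rosenblatt map from a $C^s$ density on $\mathbb R^d$ to a Gaussian is in general only $C^s$, one derivative short of what an unconstrained transport map can achieve. We ask how much of this derivative is recovered by composing $m$ triangular maps. Let $r\ge1$ be an integer, $s\ge 2r+1$, and $d$ large. We prove that layers of every Hölder class below $C^{s+1/r}$ suffice for all targets if and only if the free nilpotent Lie algebra of step $r$ on $m-1$ generators has dimension at least $d-1$. A full derivative thus costs exactly $d$ layers, half a derivative about $\sqrt{2d}$, and $1/r$ of a derivative about $(rd)^{1/r}$.

## 1 Introduction

Triangular flows transport a target density $f$ to a source density $g$ by maps with triangular Jacobians. A single such map, the Knöthe-Rosenblatt (KR) map, already does this exactly. In practice several are stacked, with a change of ordering between them.

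Irons, Scetbon, Pal and Harchaoui [6] build a statistical theory on smoothness classes of triangular maps. They recall that the KR map has no more regularity than the densities, and they extend their rates to compositions, which they call Jacobian flows. General transport maps, however, gain one derivative over the densities [2, 4]. This raises a question: **how smooth can the layers of an exact triangular flow be, as a function of its depth?**

**Contributions.** We find the least depth that gains $1/r$ of a derivative, in every dimension for $r=1,2$ and in all large dimensions for each $r\ge3$. We also compute the exact gain over wide ranges of depths, and its asymptotics at fixed depth.

The mechanism is that each layer has one direction in which it moves mass freely. The other directions must be reached through Lie brackets of these, and a bracket of length $r$ yields $1/r$ of a derivative. Our construction uses fixed coordinate orderings. Our obstruction holds even when arbitrary rotations are chosen with knowledge of the target.

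## 2 Triangular Flows

**Layers and flows.** We write $C^\sigma$ for the local Hölder class and $\|\cdot\|_\sigma$ for its norm on the region under discussion. A map $U$ is upper triangular if each $U_k$ depends only on $x_k,\dots,x_d$. Throughout, $d\ge2$.

**Definition 2.1.** A *$C^\sigma$ layer* is a map $V=\Sigma^\top\circ U\circ\Sigma$ of $\mathbb R^d$, where $\Sigma$ is orthogonal and $U\in C^\sigma$ is upper triangular with all $\partial_kU_k>0$. A *$C^\sigma$ flow of depth $m$* is a composition $S=V^m\circ\dots\circ V^1$ of such layers. It *represents* $f$ if $f=g(S)\det DS$, that is, if $S\#f=g$.

**Assumption 2.1.** The source $g$ is the standard Gaussian density. The target lies in the set $\mathcal F_s$ of positive $C^s$ probability densities equal to $g$ outside $[0,1]^d$.

Let $\mathcal F_s^0$ be the closure in $\mathcal F_s$, for the $C^s$ norm, of its $C^\infty$ members. It is a Baire space.

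**Remark 2.1.** Assumption 2.1 excludes boundary effects, which can destroy smoothness on their own. On the unit disc, the KR map from the $C^2$ density $(1+\frac12\operatorname{sgn}(x_1)|x_1|^{5/2})/\pi$ to the uniform density has first component $x_1+(|x_1|^{7/2}-(1-x_2^2)^{7/4})/7$. Its second derivatives are unbounded.

**Definition 2.2.** The *gain* at depth $m$ is
$$\gamma^*(s,m,d)=\sup\{\gamma:\text{ every }f\in\mathcal F_s\text{ is represented by a }C^{s+\gamma}\text{ flow of depth }m\}.$$

For $s\ge1$, the KR map gives $\gamma^*\ge0$. A $C^\sigma$ flow represents a $C^{\sigma-1}$ density, so $\gamma^*\le1$.

**Leading fields.** The *leading direction* of the layer $V^j$ is $e^j=\Sigma_j^\top e_1$. Set
$$\Psi_j=V^{j-1}\circ\dots\circ V^1,\qquad X_j=(D\Psi_j)^{-1}e^j .$$
Triangularity gives $D\Psi_{j+1}X_j=c_je^j$ for a positive function $c_j$. Hence $X_j/c_j$ and $X_{j+1}$ are pullbacks of constant fields under the same map. They commute, so
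$$[X_{j+1},X_j]=(X_{j+1}\log c_j)\,X_j. \tag{1}$$

Consecutive layers therefore create no new direction. This leads to the graded Lie algebra $\mathfrak p=\bigoplus_l\mathfrak p_l$ with generators $E_1,\dots,E_m$ and relations $[E_j,E_{j+1}]=0$. With $\operatorname{Mob}$ the Möbius function, define
$$N_l(m)=\sum_{i=0}^l(m-1)^i,\qquad L_r(m)=1+\sum_{l=1}^r\frac1l\sum_{j\mid l}\operatorname{Mob}(j)\,(m-1)^{l/j}.$$
By Witt's formula, $L_r(m)-1$ is the dimension of the free nilpotent Lie algebra of step $r$ on $m-1$ generators. In particular,
$$L_1(m)=m,\qquad L_2(m)=1+\tbinom m2,\qquad L_r(m)\sim m^r/r\quad(m\to\infty).$$

**Lemma 2.3.** *Up to swaps of adjacent letters $j$ and $j+1$, there are $N_l(m)$ words of length $l$ in $\{1,\dots,m\}$. Moreover, $\sum_{l\le r}\dim\mathfrak p_l=L_r(m)$.*

*Proof.* By the Cartier-Foata identity [3], the generating function of these classes of words is the reciprocal of $\sum_C(-t)^{|C|}$, where $C$ runs over sets of pairwise commuting letters. Here that sum is
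$$1-mt+(m-1)t^2=(1-t)(1-(m-1)t),$$
which gives the first claim. The classes form a basis of the enveloping algebra of $\mathfrak p$. By the Poincaré-Birkhoff-Witt theorem, the displayed polynomial equals $\prod_l(1-t^l)^{\dim\mathfrak p_l}$. For the free Lie algebra on $m-1$ generators, the corresponding product is $1-(m-1)t$. Comparing exponents gives the second claim. ∎

## 3 Depth and Smoothness

### 3.1 The least depth for a given gain

**Theorem 3.1.** *For each integer $r\ge1$ there is $d_0(r)$, with $d_0(1)=d_0(2)=2$, such that for all $d\ge d_0(r)$, $s\ge2r+1$ and $m\ge1$,*
$$\gamma^*(s,m,d)\ge\frac1r\quad\Longleftrightarrow\quad L_r(m)\ge d .$$

This follows from a construction and an obstruction, both valid in every dimension. They are proved in the Supplement.

**Theorem 3.2 (construction).** *Let $L_r(m)\ge d$, $s\ge2r+1$ and $0<\gamma<1/r$. Then every $f\in\mathcal F_s$ is represented by a $C^{s+\gamma}$ flow of depth $m$. The $\Sigma_j$ can be taken to be permutation matrices depending only on $m$ and $d$.*

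**Theorem 3.3 (obstruction).** *Let $\kappa>1$ be real, $k=\lceil\kappa\rceil-1$ and $s\ge2\kappa$. Suppose that $L_k(m)<d$ and*
$$\sum_{l=1}^k(\kappa-l)N_l(m)+\frac{\kappa-1}{s-1}\,d<d. \tag{2}$$
*Then the densities represented by a depth-$m$ flow of class $C^\sigma$, for some $\sigma>s+1/\kappa$, form a meagre subset of $\mathcal F_s^0$. In particular, $\gamma^*(s,m,d)\le1/\kappa$.*

*Proof of Theorem 3.1.* Sufficiency is Theorem 3.2. Suppose $L_r(m)<d$, and take $\kappa$ slightly larger than $r$, so that $k=r$. As $\kappa\downarrow r$, the left side of (2) has limit at most
$$\sum_{l<r}(r-l)N_l(m)+\frac{r-1}{2r}\,d .$$
For $r=1$ this is zero. For $r=2$ it is $m+d/4$, which is less than $d$ because $d\ge2+\binom m2>4m/3$. In general $L_r(m)<d$ forces $m=O_r(d^{1/r})$, so the limit is at most $O_r(d^{1-1/r})+d/2$. This is less than $d$ for large $d$. Theorem 3.3 then gives $\gamma^*\le1/\kappa<1/r$. ∎

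**Example.** Take $d=3072$, the dimension of a $32\times32$ color image, and $s\ge9$. Checking the same inequality directly gives these exact values.

| Gain | $1$ | $1/2$ | $1/3$ | $1/4$ |
|---|---|---|---|---|
| Least depth | 3072 | 79 | 22 | 12 |

### 3.2 The gain at a given depth

The gain is constant over long ranges of depths.

**Corollary 3.4.**

1. *If $m<d\le1+\binom m2$, $s\ge5$ and $s>1+d/(d-m)$, then $\gamma^*=1/2$.*
2. *Let $r\ge2$, $1/r<\alpha<1/(r-1)$, $s\ge2r+1$ and $m=\lceil d^\alpha\rceil$. Then $\gamma^*=1/r$ for all large $d$.*
3. *Fix $m\ge3$. As $d\to\infty$, uniformly in $s\ge3\log_2d$,*
$$\gamma^*=(1+o(1))\frac{\log(m-1)}{\log d}.$$

*Proof.* For part 1, apply Theorems 3.2 and 3.3 with $r=\kappa=2$. For part 2, take $\kappa=r$ and note that $m^{r-1}=o(d)$ and $d=o(m^r)$.

For part 3, put $q=m-1$ and $t=\log_qd$. Since $L_r(m)\ge q^r/(2r)$ for large $r$, Theorem 3.2 applies with some $r=t+O(\log t)$. Next take $\kappa=\lfloor t\rfloor-3$. Since $N_l\le2q^l$, the sum in (2) is at most $8q^{\kappa-1}\le d/2$. This sum also bounds $L_k(m)$, and the other term in (2) is less than $d/2$. So Theorem 3.3 applies. ∎

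### 3.3 Misspecification

Imposing more smoothness than the depth allows makes every estimator in the class inconsistent for a generic target.

**Corollary 3.5.** *In the setting of Theorem 3.3, let $f\in\mathcal F_s^0$ lie outside the meagre set, and let $\sigma>s+1/\kappa$. Let $\mathcal J$ be a class of depth-$m$ flows whose layers, on each ball, have uniformly bounded $C^\sigma$ norms and diagonal derivatives uniformly bounded away from zero. Then $\inf_{S\in\mathcal J}\mathrm{KL}(S\#f\,\|\,g)>0$.*

*Proof.* Suppose the divergence tends to zero along $S_n$. Pinsker's inequality and a change of variables give $g(S_n)\det DS_n\to f$ in $L^1$. Fix $\sigma'\in(s+1/\kappa,\sigma)$. By Arzelà-Ascoli, the layers converge in $C^{\sigma'}$ along a subsequence. The limit flow represents $f$, a contradiction. ∎

## 4 Discussion

**Related work.** The regularity and approximation of a single triangular map are studied in [6, 14, 15]. Dacorogna and Moser [4] construct $C^{s+1}$ transports for noninteger $s$, and a diffeomorphism near the identity classically factors into $d$ maps that each change one coordinate. Sufficiency in the case $r=1$ is therefore to be expected. Such factorizations underlie the universality results of [13, 16], where the number of layers depends on the map. Koehler, Mehta and Risteski [7] show that a bounded number of coupling layers suffices for linear maps and for approximation in Wasserstein distance. We know of no earlier result on fractional gains, or on the depth that a gain requires.

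Several ideas in the proofs are borrowed. The exponent $1/r$ is that of Hörmander's subelliptic estimates [5], in the sharp form of Rothschild and Stein [11]. We use commutator loops as in [9], and linearize at a mollified point as in Nash [10]. Lemma B.1 adapts the construction of privileged coordinates [1]. Using metric entropy to rule out representations by composition goes back to Vitushkin and Kolmogorov; see [8].

**Scope.** The gain is a supremum, and we do not decide whether it is attained. Between the plateaus of Corollary 3.4 we have only upper and lower bounds. The gain measures joint smoothness in all variables, which governs uniform approximation of the layers. It does not improve minimax rates for the density, which is still only $C^s$.

# Supplement

## A Proof of Theorem 3.2

By padding with identity layers, we may assume $2\le m\le d$. We may also assume that $r$ is minimal with $L_r(m)\ge d$. Put $\sigma=s+\gamma$.

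### A.1 Triangular layers from a nilpotent group

Quotient $\mathfrak p$ by all degrees above $r$ and by a suitable subspace of $\mathfrak p_r$. By Lemma 2.3, this gives a graded nilpotent algebra $\mathfrak g$ of dimension exactly $d$ in which $E_1,\dots,E_m$ are independent. Let $G$ be its simply connected group, and regard the $E_j$ as left-invariant fields. Let $Z_1,\dots,Z_{d-m}$ be a homogeneous basis of $[\mathfrak g,\mathfrak g]$, listed by decreasing degree.

For $1\le j<m$, define a global chart $\chi_j:G\to\mathbb R^d$ by
$$\chi_j^{-1}(x,z)=\exp(z\cdot Z)\,\exp\Big(\sum_{i\ne j,j+1}x_iE_i\Big)\exp(x_jE_j+x_{j+1}E_{j+1}).$$
Set $\chi_0=\chi_1$ and $\chi_m=\chi_{m-1}$, and identify $G$ with $\mathbb R^d$ through $\chi_0$. Since consecutive generators commute, $E_j=\partial/\partial x_j$ in both $\chi_{j-1}$ and $\chi_j$.

The transition $\chi_j\circ\chi_{j-1}^{-1}$ fixes $x$. It multiplies $\exp(z\cdot Z)$ on the right by an element of $[G,G]$ that depends polynomially on $(x_i)_{i\neq j}$. By the Baker-Campbell-Hausdorff formula, it adds to each $z_i$ a polynomial in those variables and in the $z$-coordinates of lower degree. It is therefore upper triangular, with unit diagonal, in the ordering
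$$x_j,\quad z_1,\dots,z_{d-m},\quad (x_i)_{i\ne j}. \tag{3}$$

Given compactly supported functions $a=(a_1,\dots,a_m)$ with $1+E_ja_j>0$, let
$$\Phi_j(p)=p\exp(a_j(p)E_j),\qquad \Theta_j=\Phi_{j-1}\circ\dots\circ\Phi_1 .$$
Then $V^j=\chi_j\circ\Phi_j\circ\chi_{j-1}^{-1}$ is a layer for the ordering (3). The resulting flow is $\chi_m\circ\Theta_{m+1}$, and its log-Jacobian is
$$\mathcal L(a)=\sum_{j=1}^m\log(1+E_ja_j)\circ\Theta_j .$$

**Proposition A.1.** *For every compactly supported $h\in C^s$, there is such an $a\in C^\sigma$ with $\mathcal L(a)-h\in C^\sigma$.*

To deduce the theorem, take $h=\log(f/g)$. The flow pushes $f$ to
$$f'=e^{\log f-\mathcal L(a)}\circ(\chi_m\circ\Theta_{m+1})^{-1},$$
which is positive and $C^\sigma$. Outside a compact set, $f'$ equals $g\circ\chi_m^{-1}$. This is a Schwartz function, because $\chi_m$ and its inverse are polynomial. Hence all conditional distribution functions of $f'$ are $C^\sigma$.

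It follows that the KR map $K$ from $f'$ to $g$, in the ordering of the last layer, is a $C^\sigma$ layer. Replacing $V^m$ by $K\circ V^m$ gives a depth-$m$ flow representing $f$. It remains to prove the proposition.

### A.2 A single frequency

Choose $\beta\in(\gamma,1/r)$ with $\beta s\ge2$. Choose an integer $N>\sigma$ with $N(1-r\beta)\ge d+s+2$. Let $J_\lambda$ be mollification at scale $1/\lambda$ by a smooth compactly supported kernel whose moments of orders $1,\dots,N$ vanish. At stage $n$, put
$$\lambda=2^n,\qquad \mu=\lambda^\beta,\qquad \varepsilon=\lambda^{-s}/\mu,\qquad h_n=(J_{2\lambda}-J_\lambda)h .$$

We work on a fixed ball containing the $2$-neighborhood of $\operatorname{supp}h$. Two notations will be used, with constants independent of $n$:

- $F=\mathcal O(A)$ means $\|F\|_l\le C_lA\lambda^l$ for all integers $l\ge0$. For example, $h_n=\mathcal O(\lambda^{-s})$.
- $F$ is *slow of order $\ell$* if $\|F\|_l\le C_l\max(1,\mu^{l-\ell})$ for all integers $l\ge0$.

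For $\ell\ge1$, slowness of order $\ell$ is preserved by products, compositions, and inversion of maps $C^1$-close to the identity. It also passes from a vector field to its short-time flow, jointly in $(t,x)$. These facts follow from the chain rule and Grönwall's inequality. Differentiation lowers the order by one.

**Lemma A.2.** *Let $Y_1,\dots,Y_m$ be vector fields, slow of order $r+1$ and sufficiently $C^r$-close to $E_1,\dots,E_m$. For large $n$ there are functions $b_j=\mathcal O(\varepsilon)$, supported within $O(1/\mu)$ of $\operatorname{supp}h$, such that*
$$\sum_jY_jb_j=h_n+\mathcal O(\varepsilon).$$

*Proof.* Choose $d$ iterated brackets of the $E_j$, of lengths $l_i\le r$, that form a basis of $\mathfrak g$. The corresponding brackets $W_i$ of the $Y_j$ have determinant bounded away from zero.

Iterated group commutators give maps $C^i_t$, each a fixed finite product of flows $e^{\pm tY_j}$, with
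$$C_t^i(x)=x+t^{l_i}\Gamma_i(t,x),\qquad \Gamma_i(0,x)=W_i(x).$$
By Taylor's formula with integral remainder, $\Gamma_i$ is slow of order $1$.

Let $\Lambda=\mu^{-r}$. For $u\in[1,2]^d$, set $t_i=(\Lambda u_i)^{1/l_i}$ and $T_u=C^1_{t_1}\circ\dots\circ C^d_{t_d}$. The $t_i$ and all their $u$-derivatives are $O(1/\mu)$. The chain rule therefore gives
$$T_u(x)=x+\Lambda\Big(\sum_iu_iW_i(x)+O(1/\mu)\Big), \tag{4}$$
where the error bound holds for every $u$-derivative.

For any smooth function $H$ and field $Y$,
$$H\circ e^{tY}-H=Y\int_0^tH\circ e^{t'Y}\,dt' .$$
Telescoping over the factors of $T_u$ gives $h_n-h_n\circ T_u=\sum_jY_jb_j^u$. All times are $O(1/\mu)$, so $b_j^u=\mathcal O(\varepsilon)$, with the stated support. Average over $u$ against a fixed smooth probability density supported in $(1,2)^d$. This gives
$$h_n-R=\sum_jY_jb_j,\qquad R=\mathbb E_u[h_n\circ T_u]=\mathcal O(\lambda^{-s}).$$

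By (4), the random point $T_u(x)$ has a density $\omega_x$ with $\|\omega_x\|_N\lesssim\Lambda^{-d-N}$. In $R(x)=\int h_n\omega_x$, move $J_{2\lambda}-J_\lambda$ onto $\omega_x$ and use the vanishing moments. We obtain
$$\|R\|_0\lesssim\Lambda^{-d}(\lambda\Lambda)^{-N}\le\lambda^{-s-2}.$$
Interpolation gives $\|R\|_l\lesssim\|R\|_0^{1/2}\|R\|_{2l}^{1/2}\lesssim\lambda^{l-s-1}$. Hence $R=\mathcal O(\varepsilon)$. ∎

### A.3 Proof of Proposition A.1

Fix a small $\eta>0$, and start from $a^{n_0}=0$ with $n_0$ large. Suppose $\|a^n\|_\sigma\le\eta$ and $a^n$ is supported within distance $1$ of $\operatorname{supp}h$.

Let $\bar a=J_\mu a^n$, and let $\bar\Theta_j$ be the maps built from $\bar a$. Since $\sigma\ge r+2$, these maps are slow of order $r+2$. The pullbacks $Y_j=\bar\Theta_j^*E_j$ are slow of order $r+1$ and $O(\eta)$-close to $E_j$ in $C^r$. Apply Lemma A.2 and set
$$v_j^n=(1+E_j\bar a_j)\,(b_j\circ\bar\Theta_j^{-1}),\qquad a^{n+1}=a^n+v^n .$$

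Then $v^n=\mathcal O(\varepsilon)$. Because of the mollification, the constants depend on the previous stages only through the bound $\|a^n\|_\sigma\le\eta$. Interpolation gives $\|v^n\|_\sigma\lesssim2^{-n(\beta-\gamma)}$. Also, $v^n$ is supported within $O(\eta+1/\mu)$ of $\operatorname{supp}h$. So the induction closes for large $n_0$, and $a^n$ converges in $C^\sigma$ to some $a$ with $1+E_ja_j>0$.

We claim that
$$\mathcal L(a^{n+1})-\mathcal L(a^n)=h_n+\mathcal O(\varepsilon). \tag{5}$$

Summing the bounds on the increments gives $\|a^n\|_l\lesssim\max(1,\lambda^{l-\sigma})$. Together with the mollification estimates, this yields
$$a^n-\bar a=\mathcal O(\mu^{-\sigma})=\mathcal O(\lambda^{-2}).$$
We also use the following consequence of the fundamental theorem of calculus. For maps $\Theta,\Theta'$ whose first derivatives are $\mathcal O(1)$,
$$\nabla F=\mathcal O(A),\quad \Theta'-\Theta=\mathcal O(A')\quad\Longrightarrow\quad F\circ\Theta'-F\circ\Theta=\mathcal O(AA'). \tag{6}$$

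Let $\Theta_j$ and $\ell_j=\log(1+E_ja^n_j)$ correspond to $a^n$, and let primes refer to $a^{n+1}$. By (6) and induction on $j$,
$$\Theta_j'-\Theta_j=\mathcal O(\varepsilon),\qquad \Theta'_j-\bar\Theta_j=\mathcal O(\lambda^{-2}).$$
Since $\nabla\ell_j=\mathcal O(1)$, we get $\ell_j\circ\Theta_j'-\ell_j\circ\Theta_j=\mathcal O(\varepsilon)$.

Next put $F_j=E_jv_j^n/(1+E_j\bar a_j)$. We have $E_jv^n_j=\mathcal O(\lambda\varepsilon)$ and $E_j(a^n_j-\bar a_j)=\mathcal O(\lambda^{-1})$. Expanding the logarithm gives
$$\ell_j'-\ell_j=F_j+\mathcal O(\varepsilon)+\mathcal O(\lambda^2\varepsilon^2)=F_j+\mathcal O(\varepsilon).$$
As $\nabla F_j=\mathcal O(\lambda^2\varepsilon)$, (6) gives $F_j\circ\Theta_j'=F_j\circ\bar\Theta_j+\mathcal O(\varepsilon)$. Finally, by the definition of $v_j^n$,
$$F_j\circ\bar\Theta_j=Y_jb_j+b_j\,\big(E_j\log(1+E_j\bar a_j)\big)\circ\bar\Theta_j=Y_jb_j+\mathcal O(\varepsilon).$$
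Summing over $j$ proves (5).

The errors in (5) have $C^\sigma$ norms $O(2^{-n(\beta-\gamma)})$, so their sum lies in $C^\sigma$. Since $\sum_{n\ge n_0}h_n$ differs from $h$ by a smooth function, $\mathcal L(a)-h\in C^\sigma$. ∎

## B Proof of Theorem 3.3

By taking a countable union, it suffices to treat one noninteger $\sigma>s+1/\kappa$. For a word $I=(i_1,\dots,i_l)$, write $X_I$ for the differential operator $X_{i_1}\cdots X_{i_l}$. We will add to $\log f$ a family of small waves, one of which varies slowly along all the leading fields of any given flow.

### B.1 Phases that are flat along the leading fields

Given a flow and a point $x_0$, replace each layer by its Taylor polynomial of degree $\lfloor\sigma\rfloor$ at the point visited by $x_0$. We mark the resulting objects with a tilde. The new layers are still triangular, so near $x_0$ the fields $\tilde X_j$ are smooth and satisfy relations of the form (1). Also, $\tilde X_I=X_I$ at $x_0$ for $|I|\le k$.

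**Lemma B.1.** *For every flow and every $x_0$, there is a polynomial $P$ of degree at most $k$ with*
$$P(0)=0,\qquad|\nabla P(0)|=1,\qquad X_I[P(\cdot-x_0)](x_0)=0\quad(1\le|I|\le k). \tag{7}$$

*Proof.* Let $\mathfrak L_l$ be the real span of the brackets of the $\tilde X_j$ of length at most $l$. Let $\mathcal M_l$ be the module it generates over smooth germs at $x_0$, with $\mathcal M_0=0$. Then $\bigoplus_l\mathcal M_l/\mathcal M_{l-1}$ is a graded Lie algebra. By (1), the classes of the $\tilde X_j$ satisfy the relations of $\mathfrak p$. Hence $\mathcal M_l/\mathcal M_{l-1}$ is generated by at most $\dim\mathfrak p_l$ elements. The values of $\mathfrak L_k$ at $x_0$ therefore span a space of dimension $n\le L_k(m)<d$.

Choose a basis of $\mathfrak L_k$ adapted to the filtration $(\mathfrak L_l)$, consisting of fields that vanish at $x_0$ and of fields $Y_1,\dots,Y_n$ that are independent at $x_0$. Reorder products using $[\mathfrak L_a,\mathfrak L_b]\subset\mathfrak L_{a+b}$. Each $\tilde X_I$ with $1\le|I|\le k$ becomes a real linear combination of two kinds of products:

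- products whose leftmost factor vanishes at $x_0$;
- nonempty products $Y_1^{\alpha_1}\cdots Y_n^{\alpha_n}$.

At $x_0$, products of the first kind give zero. Those of the second kind are $t$-derivatives along the $n$-dimensional submanifold $t\mapsto e^{t_nY_n}\cdots e^{t_1Y_1}x_0$. Take a smooth function vanishing on this submanifold, with unit gradient at $x_0$. Its Taylor polynomial of degree $k$ satisfies (7). ∎

For an integer $M$ and a closed rational cube $Q\subset(0,1)^d$, let $\mathcal S(M,Q)$ be the class of flows such that:

- on the ball $B(0,M+1)$, each layer has $C^\sigma$ norm at most $M$ and diagonal derivatives at least $1/M$;
- all the $\Psi_j$ map $Q$ into $B(0,M)$;
- for each $x_0\in Q$, (7) has a solution whose coefficient vector has norm at most $M$.

For a fixed flow, the set of $x_0$ where (7) has a solution of norm at most $M$ is closed. By Lemma B.1 and Baire's theorem, every flow belongs to some $\mathcal S(M,Q)$. So it suffices to show that the densities represented by one such class are nowhere dense.

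Fix the class and a small $\epsilon\in(0,\min(1,\kappa-1))$. Constants below may depend on both. Let $\rho\to0$, and put
$$\delta=\rho^\kappa,\qquad \tau=\delta\rho^{-\epsilon}.$$

### B.2 One family of waves for all flows

**Lemma B.2.** *For small $\rho$ there are disjoint balls $B(x_i,2\rho)\subset Q$ and polynomials $\varphi_i$ with the following properties. On its ball, $|\nabla\varphi_i|\asymp1/\delta$, and all derivatives of $\varphi_i$ of positive order are $O(1/\delta)$. For every flow in $\mathcal S(M,Q)$, some index $i$ satisfies*
$$|X_j\varphi_i(x_i)|\asymp\rho^{-1-\epsilon}\quad(1\le j\le m),\qquad |X_I\varphi_i(x_i)|\lesssim\rho^{-|I|}\quad(2\le|I|\le k). \tag{8}$$

*Proof.* Let $\mathcal W$ contain one word from each class of Lemma 2.3 of length $1,\dots,k$. By (1), every $X_I$ with $|I|\le k$ is a combination, with bounded coefficients, of the $X_J$ with $J\in\mathcal W$ and $|J|\le|I|$. Set $q=\sum_{I\in\mathcal W}(\kappa-|I|)$, which is the sum in (2).

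Take $\asymp\rho^{-d}$ disjoint balls. For each, independently draw a uniform unit vector $\theta_i$ and a polynomial $P_i$ of degree at most $k$, with no constant term and independent standard Gaussian coefficients. Call $i$ *good* for a flow if:

- (a) $|\nabla P_i(0)|\ge1$, and the coefficients of $P_i$ are bounded by $C$;
- (b) $|X_I[P_i(\cdot-x_i)](x_i)|\le\rho^{\kappa-|I|}$ for all $I\in\mathcal W$;
- (c) $|\theta_i\cdot X_j(x_i)|\ge c$ for all $j$.

We show that, for suitable constants $c$ and $C$, this event has probability $\gtrsim\rho^q$. Write $P_i=tP/|P|+P'$, where $P$ solves (7) at $x_i$, $|P|\le M$, and $P'$ is orthogonal to $P$. Condition (b) involves only $P'$.

Šidák's inequality [12] states that centered jointly Gaussian variables satisfy
$$\mathbb P(|\xi_a|\le t_a\text{ for all }a)\ge\prod_a\mathbb P(|\xi_a|\le t_a).$$
The variances here are bounded. So with probability $\gtrsim\rho^q$, (b) holds and all coefficients of $P'$ are at most $1$ in absolute value. Requiring the independent variable $t$ to lie in a suitable fixed interval then gives (a). Condition (c) has probability at least $1/2$ for small $c$, since the $|X_j|$ are bounded below. Consequently, a given flow has no good index with probability at most $\exp(-c'\rho^{q-d})$.

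A bounded subset of $C^a(Q)$ has sup-norm metric entropy $O(t^{-d/a})$ at radius $t$ [8]. The coefficients of $X_I$ are bounded in $C^{\sigma-|I|}(Q)$, and $(\kappa-l)/(\sigma-l)$ decreases in $l$. Hence $\mathcal S(M,Q)$ contains a net of log-cardinality
$$O\big(\rho^{-d(\kappa-1)/(\sigma-1)}\big)$$
that approximates the coefficients of each $X_I$, $I\in\mathcal W$, to within $\rho^{\kappa-|I|}$. By (2), this log-cardinality is $o(\rho^{q-d})$.

A union bound gives an outcome in which every member of the net has a good index. Every flow in the class then satisfies (a)–(c) at some index, with modified constants. Discard the balls where (a) fails, and set
$$\varphi_i(x)=\delta^{-1}P_i(x-x_i)+\rho^{-1-\epsilon}\,\theta_i\cdot x .$$
The first term contributes $O(\rho^{-|I|})$ to $X_I\varphi_i(x_i)$. The second contributes $O(\rho^{-1-\epsilon})$, and has exactly this order when $|I|=1$. This proves (8). The bounds on the derivatives of $\varphi_i$ follow from (a) and $1+\epsilon<\kappa$. ∎

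### B.3 A smooth flow cannot produce its wave

We write $O(\rho^\infty)$ for a quantity that is $O(\rho^a)$ for every $a$.

**Lemma B.3.** *Suppose a flow in $\mathcal S(M,Q)$ represents $f'$ and satisfies (8) at the index $i$. Write $\varphi=\varphi_i$. Then there is a probability density $w$, supported in $B(x_i,\rho)$, with $\|w\|_l\lesssim\tau^{-d-l}$ for all $l$ and*
$$\Big|\int(\log f')\,w\,e^{\mathrm i\varphi}\Big|\lesssim\tau^\sigma\rho^{-1-\epsilon}.$$

*Proof.* Use the Taylor model of Section B.1 at $x_i$. On $B(x_i,\rho)$, the fields $\tilde X_j$ have uniformly bounded derivatives of each order, and
$$|\Psi_j-\tilde\Psi_j|\lesssim\rho^\sigma\le\tau^2. \tag{9}$$

*Step 1: the weight.* Let $\zeta$ be a smooth radial cutoff with values in $[0,1]$, supported in the unit ball and equal to $1$ on the ball of radius $1/2$. We use the same letter in dimension one. Define
$$\omega(x)=\zeta\Big(\frac{x-x_i}\rho\Big)\prod_{1\le|I|\le k}\zeta\Big(\rho^{|I|}\big(\tilde X_I\varphi(x)-\tilde X_I\varphi(x_i)\big)\Big).$$
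On its support, $|\tilde X_j\varphi|\asymp\rho^{-1-\epsilon}$, and $|\tilde X_I\varphi|\lesssim\rho^{-|I|}$ for every $|I|\ge2$. For $|I|\le k$ this follows from (8). For $|I|>k$ it follows from $1/\delta\le\rho^{-|I|}$. Therefore $|\tilde X_j^{\,l}\omega|\lesssim\rho^{-l}$ for all $l$.

Since $\tau\le\min(\rho,\delta/\rho)$, we also have $\|\omega\|_l\lesssim\tau^{-l}$, and $\omega=1$ on a ball of radius $\gtrsim\tau$. Let $w=\omega^p/\int\omega^p$, where $p\ge\kappa d/\epsilon$ is a fixed integer. Then $\|w\|_l\lesssim\tau^{-d-l}$, and Hölder's inequality gives
$$\int|\tilde X_jw|\lesssim\frac{\int\omega^{p-1}}{\rho\int\omega^p}\lesssim\rho^{-1}\tau^{-d/p}\le\rho^{-1-\epsilon}.$$

*Step 2: three estimates.* Put $\psi=we^{\mathrm i\varphi}$.

- (i) If $\|F\|_l\lesssim\tau^{-l}$ for all $l$, then $\int F\psi=O(\rho^\infty)$. Each integration by parts along $\nabla\varphi$ gains a factor $\delta/\tau=\rho^\epsilon$. The same holds with $2\varphi$ in place of $\varphi$.
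- (ii) If $b\in C^1$, $|b|\lesssim1$ and $\tilde X_jb=0$, then $\int b\psi=O(\rho^\infty)$. To see this, integrate by parts repeatedly using $e^{\mathrm i\varphi}=(\mathrm i\tilde X_j\varphi)^{-1}\tilde X_je^{\mathrm i\varphi}$. No derivative falls on $b$, and by Step 1 each repetition gains $\rho^{1+\epsilon}\rho^{-1}=\rho^\epsilon$.
- (iii) For $a\in C^1$, one integration by parts gives $|\int(\tilde X_ja)\psi|\lesssim\rho^{-1-\epsilon}\|a\|_0$.

*Step 3: decomposition of the log-density.* With $\ell_j=\log\det DV^j$,
$$\log f'=\log g(S)+\sum_j\ell_j\circ\Psi_j .$$
Mollify each layer at scale $\tau$, using a kernel whose moments of orders $1,\dots,\lceil\sigma\rceil$ vanish. This preserves triangularity. Mark with a bar the objects built from the mollified layers. Then $\|V^j-\bar V^j\|_l\lesssim\tau^{\sigma-l}$ for $l=0,1,2$, so $\|\ell_j-\bar\ell_j\|_1\lesssim\tau^{\sigma-2}$. Using (9), we obtain on $B(x_i,\rho)$
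$$\log f'=\Big[\log g(\bar S)+\sum_j\bar\ell_j\circ\bar\Psi_j\Big]+\sum_j(\ell_j-\bar\ell_j)\circ\tilde\Psi_j+O(\tau^\sigma).$$
The bracketed term is covered by (i).

In the coordinates of layer $j$, with triangular map $U$, expansion of the first diagonal term gives
$$\ell_j-\bar\ell_j=\partial_1\Big(\frac{U_1-\bar U_1}{\partial_1\bar U_1}\Big)+\sum_{l\ge2}\log\frac{\partial_lU_l}{\partial_l\bar U_l}+O(\tau^\sigma+\tau^{2\sigma-2}).$$
The sum over $l\ge2$ does not depend on the first coordinate, and $2\sigma-2\ge\sigma$. After composition with $\tilde\Psi_j$, the right side therefore has the form
$$\tilde X_ja_j+b_j+O(\tau^\sigma),\qquad |a_j|\lesssim\tau^\sigma,\quad |b_j|\lesssim1,\quad\tilde X_jb_j=0 .$$
Estimates (ii) and (iii) finish the proof. ∎

### B.4 Conclusion

Let $f_0\in\mathcal F_s$ be smooth, and put $A=\delta^s\rho^\epsilon$. Fix a nonzero smooth function $\zeta_0\ge0$ supported in $Q$. Define $f_\rho$ by
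$$\log f_\rho=\log f_0+c_\rho\zeta_0+A\sum_i\zeta\Big(\frac{x-x_i}{2\rho}\Big)\cos\varphi_i(x),$$
where $c_\rho\to0$ is chosen so that $\int f_\rho=1$. The last term has $C^s$ norm $O(\rho^\epsilon)$, so $f_\rho\to f_0$ in $\mathcal F_s^0$.

Let $f'$ be represented by any flow in $\mathcal S(M,Q)$. Take $i$ and $w$ from Lemmas B.2 and B.3, and let $\psi=we^{\mathrm i\varphi_i}$. By estimate (i),
$$\int(\log f_\rho)\,\psi=\frac A2+O(\rho^\infty).$$
On the other hand, Lemma B.3 gives
$$\Big|\int(\log f')\,\psi\Big|\lesssim A\,\rho^{\kappa(\sigma-s)-1-\epsilon(\sigma+2)}.$$
Since $\kappa(\sigma-s)>1$, we can fix $\epsilon$ so that this exponent is positive. For small $\rho$ it follows that
$$\sup_Q|\log f_\rho-\log f'|\ge A/4,$$
uniformly over the class.

Thus $f_\rho$ lies outside the closure of the set of densities represented by $\mathcal S(M,Q)$. Smooth densities $f_0$ are dense in $\mathcal F^0_s$, so that set is nowhere dense. Taking the countable union over $M$ and $Q$ completes the proof. ∎
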